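# A short proof of sensitivity relations for state constrained differential inclusions under an inward pointing condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of H. Frankowska and M. Mazzola on the Mayer problem with nonsmooth state constraints. The dynamics is a compact valued differential inclusion, measurable in time, locally Lipschitz in the state and of linear growth uniformly in time. The cost is locally Lipschitz and a relaxed inward pointing condition is imposed. The theorem associates with every minimizer an adjoint state satisfying a normal maximum principle together with the full and partial sensitivity relations. We add to the Hamiltonian a smooth penalty vanishing exactly on a graph of generalized gradients of the value function. One application of the classical necessary conditions then suffices, and no limit of multipliers is taken. The required estimate on feasible trajectories is proved directly by a feedback construction.

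**Mathematics Subject Classification (2020).** 49K21, 49L20, 34A60.

**Keywords.** Differential inclusion, State constraint, Hamiltonian inclusion, Value function, Sensitivity relation.

## 1. Introduction

In many controlled processes the state has to remain in a prescribed region, and one wishes to know how the best achievable cost reacts to a change of the initial data. Sensitivity relations answer this question by locating the adjoint state of the maximum principle among generalized gradients of the value function. State constraints bring two difficulties. The adjoint state may jump, and a control that is admissible from one initial point need not be admissible from its neighbors.

Let $K\subset\mathbb R^n$ be closed and nonempty, and let $F:[0,1]\times\mathbb R^n\rightsquigarrow\mathbb R^n$ have nonempty compact images. An *$F$-trajectory* is an absolutely continuous arc with $x'(t)\in F(t,x(t))$ a.e. It is *feasible* if it stays in $K$. We write $S^K_{[t_0,1]}(y)$ for the set of feasible $F$-trajectories on $[t_0,1]$ starting at $y$. Given $g:\mathbb R^n\to\mathbb R$ and $x_0\in K$, the Mayer problem reads

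$$\text{minimize }\{g(x(1))\mid x\in S^K_{[0,1]}(x_0)\}. \tag{1.1}$$

Its value function and Hamiltonian are

$$V(t_0,y)=\inf\{g(x(1))\mid x\in S^K_{[t_0,1]}(y)\},\qquad H(t,x,p)=\max_{v\in F(t,x)}\langle p,v\rangle,$$

with $\inf\emptyset=+\infty$. For an adjoint state $q$, the *partial* sensitivity relation says that $-q$ is a generalized gradient of $V$ in the state variable. The *full* relation says that $(H,-q)$ is a generalized gradient in both variables.

For unconstrained nonsmooth problems these relations are due to Clarke and Vinter [7] and to Vinter [16]. State constraints were considered in [5], and Bettiol and Vinter [4] obtained each relation separately for control systems with smooth constraints. Frankowska and Mazzola [11, Theorem 5.3] proved that one adjoint state satisfies both, for differential inclusions and nonsmooth $K$. Their result is Theorem 4.2 below. A later variant involving partial Clarke subgradients is given in [3] and is not treated here.

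The proof in [11] follows the scheme of [4, 16]. It extends the $W^{1,1}$ neighboring feasible trajectory estimates of [10] to a family of perturbed inclusions and uses them to penalize the constraint exactly. It then applies the maximum principle to a sequence of auxiliary problems and passes to the limit in adjoint arcs and measures.

We simplify this argument in three ways.

- The sequence of problems is replaced by a single one, with Hamiltonian $H+\varphi(t,x;H,-p)$. The function $\varphi\ge0$ is of class $C^1$ and vanishes only at generalized gradients of $V$. The maximum condition forces $\varphi=0$, which is the full sensitivity relation. Then also $\nabla\varphi=0$, so $\varphi$ disappears from the Hamiltonian inclusion.
- Optimality in this problem is checked by translating arcs into the interior of $K$. No estimate for perturbed inclusions and no exact penalization is needed.
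- It remains only to prove that $V$ is Lipschitz near the minimizer. For this, an estimate in the uniform norm for $F$ itself is enough, and we obtain it from an explicit feedback.

No result of [10] or [11] is used. Like [11], we rely on the textbook necessary conditions [17, Theorem 10.4.1], which may be abnormal and say nothing about $V$.

Section 2 lists the assumptions and the classical results used. Section 3 constructs neighboring feasible trajectories, and Section 4 proves the sensitivity relations.

## 2. Preliminaries

The closed unit ball is $B$, and $B(x,r)=x+rB$. Kuratowski limits are written Limsup and Liminf. For a function $f$, let $\partial_-f(x)$ be its Fréchet subdifferential and $\partial^*f(x)=\operatorname{Limsup}_{y\to x}\partial_-f(y)$ its limiting subdifferential. When $f$ is locally Lipschitz, $\partial f(x)$ is Clarke's generalized gradient. The generalized gradient of $H(t,\cdot,\cdot)$ is denoted by $\partial H(t;x,p)$.

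Clarke's tangent and normal cones are $C_K(x)$ and $N_K(x)$, and $N_K^1(x)$ is the set of unit vectors in $N_K(x)$. The limiting normal cone is $N_K^*(x)\subset N_K(x)$. For lower semicontinuous $f$, the relation $(p,-1)\in N^*_{\operatorname{epi}f}(x,f(x))$ implies $p\in\partial^*f(x)$. See [6, 17] for these notions.

For a fixed $x^*\in\partial K$ and $\rho\in[0,1]$ put

$$h_\rho(u)=\max_{\nu\in N^1_K(x^*)}\langle\nu,u\rangle+\rho|u| .$$

This function is sublinear and $2$-Lipschitz, and $\operatorname{Int}C_K(x^*)=\{h_0<0\}$.

By Rockafellar's theorem [14], for each $u\in\operatorname{Int}C_K(x^*)$ there is $\varepsilon>0$ such that $y+sw\in K$ for all $y\in K\cap B(x^*,\varepsilon)$, $w\in B(u,\varepsilon)$ and $s\in[0,\varepsilon]$. Cover the compact set $\{u\mid |u|=1,\ h_0(u)\le-\rho\}$ by the interiors of finitely many such balls. It follows that for every $\rho\in(0,1]$ there is $\eta>0$ for which

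$$y\in K\cap B(x^*,\eta),\quad |u|\le\eta,\quad h_\rho(u)<0\quad\Longrightarrow\quad y+u\in\operatorname{Int}K. \tag{2.1}$$

Our hypotheses on the dynamics are

$$(A)\ \begin{cases}F(\cdot,x)\text{ is Lebesgue measurable for each }x;\\ F(t,x)\subset\gamma(t)(1+|x|)B\text{ for all }(t,x),\text{ with }\gamma\in L^\infty;\\ \text{for each }R>0\text{ there is }\lambda_R\in L^1\text{ such that}\\ \quad F(t,\cdot)\text{ is }\lambda_R(t)\text{-Lipschitz on }RB\text{ for a.e. }t.\end{cases}$$

These are the hypotheses on $F$ in [11, Theorem 5.3], including the essential boundedness of $\gamma$. The additional local boundedness required there will not be needed.

We recall three standard facts. In them $G$ is bounded, measurable in $t$ and has nonempty compact images.

*Filippov's theorem* [1, Theorem 10.4.1]. Let $G(t,\cdot)$ be $\lambda(t)$-Lipschitz with $\lambda\in L^1$, and set $E=e^{\|\lambda\|_1}$. For each absolutely continuous $z$ on $[a,b]$ there is a $G$-trajectory $x$ such that

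$$|x(t)-z(t)|\le E\int_a^t\operatorname{dist}\big(z'(s),G(s,z(s))\big)\,ds\qquad\forall t\in[a,b]. \tag{2.2}$$

*Existence* [8, §5]. If $G$ has convex images and $G(t,\cdot)$ is upper semicontinuous, then there is a $G$-trajectory on $[a,b]$ with any prescribed initial point.

*Aumann's theorem* [1, Section 8.6]. If $G$ depends only on $t$, then each measurable selection of $co\,G$ has the same integral over $[a,b]$ as some measurable selection of $G$.

We use the classical necessary conditions in the following form.

**Theorem 2.1** ([17, Theorem 10.4.1]). *Let $G:[0,1]\times\mathbb R^m\rightsquigarrow\mathbb R^m$ be bounded, with nonempty convex compact images, measurable in $t$ and $k(t)$-Lipschitz in the state, where $k\in L^1$. Let $\mathcal H$ be its Hamiltonian, $f$ be locally Lipschitz, and $\mathcal C,\mathcal K\subset\mathbb R^m$ be closed. Suppose that $\bar X$ minimizes $f(X(1))$, locally in the uniform norm, over $G$-trajectories with $X(0)\in\mathcal C$ and $X([0,1])\subset\mathcal K$.*

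*Then there are $\lambda_0\ge0$, an absolutely continuous $P$ and a finite nonnegative Borel measure $\mu$, not all zero, and a Borel function $\mathcal N$ with $\mathcal N(t)\in co\,N^1_{\mathcal K}(\bar X(t))$ $\mu$-a.e., such that $Q(t)=P(t)+\int_{[0,t]}\mathcal N\,d\mu$ satisfies*

$$(-P',\bar X')\in\partial\mathcal H(t;\bar X,Q),\qquad\langle Q,\bar X'\rangle=\mathcal H(t,\bar X,Q)\quad\text{a.e.},$$

$$P(0)\in N^*_{\mathcal C}(\bar X(0)),\qquad-Q(1)\in\lambda_0\partial^*f(\bar X(1)).$$

This is the cited theorem for the constraint $\operatorname{dist}(X(t),\mathcal K)\le0$, with its adjoint inclusion weakened by convexification. In [17], $\mathcal N(t)$ is a convex combination of limits of gradients of $\operatorname{dist}(\cdot,\mathcal K)$ at points outside $\mathcal K$ tending to $\bar X(t)$. Such gradients are unit proximal normals to $\mathcal K$, so their limits lie in $N^1_{\mathcal K}(\bar X(t))$.

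## 3. Neighboring feasible trajectories by feedback

The relaxed inward pointing condition of [11] is

$$(IP_{rel})\ \begin{cases}\text{for each }(t,x)\in[0,1]\times\partial K\text{ there is a null set }A_{t,x}\subset[0,1]\text{ such that,}\\[2pt] \text{whenever }v\in\operatorname{Limsup}_{(s,y)\to(t,x),\,s\notin A_{t,x}}F(s,y)\text{ and }\max_{\nu\in N^1_K(x)}\langle\nu,v\rangle\ge0,\\[2pt] \text{some }w\in\operatorname{Liminf}_{(s,y)\to(t,x),\,s\notin A_{t,x}}co\,F(s,y)\text{ satisfies }\max_{\nu\in N^1_K(x)}\langle\nu,w-v\rangle<0.\end{cases}$$

**Theorem 3.1.** *Assume (A) and $(IP_{rel})$, and let $r_0>0$. There are $\delta_0\in(0,1]$ and $C\ge1$ with the following property. If $y$ is a feasible $F$-trajectory on $[t_0,1]$ with $|y(t_0)|\le r_0$, and $x_1\in K\cap B(y(t_0),\delta_0)$, then some $x\in S^K_{[t_0,1]}(x_1)$ satisfies*

$$\|x-y\|_\infty\le C|x_1-y(t_0)|.$$

We first make a routine reduction. By Gronwall's lemma there is $R$ such that all arcs with $|x'|\le\|\gamma\|_\infty(1+|x|)$ starting in $(r_0+1)B$ remain in $RB$ up to time $1$. Compose $F(t,\cdot)$ with the projection onto $(R+1)B$. Set $F=\{0\}$ on a suitable null set of times, and add this set to every $A_{t,x}$. Trajectories starting in $(r_0+1)B$ are unchanged, and $(IP_{rel})$ still holds at the points of $\partial K\cap RB$, the only ones we use. So we may assume that, for some $M>0$ and $\lambda\in L^1$,

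$$F(t,x)\subset MB\quad\text{and}\quad F(t,\cdot)\text{ is }\lambda(t)\text{-Lipschitz on }\mathbb R^n\qquad\text{for all }t,x. \tag{3.1}$$

As above, $E=e^{\|\lambda\|_1}$.

The plan of moving inward first and following $y$ afterwards goes back to Soner [15]; see also [10, 12]. Our first lemma shows that a velocity which best follows a given one, as measured by $h_\rho$, automatically points inward.

**Lemma 3.2.** *Let $t^*\in[0,1]$ and $x^*\in\partial K\cap RB$. There is $\rho\in(0,1]$ such that, for all $t\notin A_{t^*,x^*}$ with $|t-t^*|\le\rho$, all $x\in B(x^*,\rho)$ and all $v\in\mathbb R^n$, every minimizer $w$ of $h_\rho(\cdot-v)$ on $co\,F(t,x)$ satisfies $h_\rho(w)<0$. In particular $\operatorname{Int}C_K(x^*)\neq\emptyset$.*

*Proof.* We claim that for some $\rho$ and all $(t,x)$ as in the statement,

$$u\in F(t,x),\ h_\rho(u)\ge0\quad\Longrightarrow\quad h_\rho(\tilde u-u)<0\ \text{ for some }\tilde u\in co\,F(t,x). \tag{3.2}$$

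Otherwise (3.2) fails for $\rho=1/i$ at some $(t_i,x_i,u_i)$. Along a subsequence $u_i\to u$ with $h_0(u)\ge0$. By $(IP_{rel})$ there are $\tilde u_i\in co\,F(t_i,x_i)$ converging to some $\tilde u$ with $h_0(\tilde u-u)<0$. Then $h_{1/i}(\tilde u_i-u_i)<0$ for large $i$, a contradiction.

Write the minimizer as a convex combination $w=\sum\theta_ju_j$ with $\theta_j>0$ and $u_j\in F(t,x)$. Suppose $h_\rho(u_j)\ge0$ for some $j$, and take $\tilde u$ from (3.2). The point $w+\theta_j(\tilde u-u_j)$ lies in $co\,F(t,x)$ and, by sublinearity, gives a smaller value of $h_\rho(\cdot-v)$. This is impossible. Hence $h_\rho(u_j)<0$ for all $j$, and so $h_\rho(w)<0$. $\square$

The second lemma removes the convex hull. For an earlier construction of this kind see [2, Lemma 5.2].

**Lemma 3.3.** *Let $x$ be a $co\,F$-trajectory on $[a,b]$ with $x((a,b])\subset\operatorname{Int}K$, where $a<b$, and let $\delta>0$. There is a feasible $F$-trajectory $\tilde x$ with $\tilde x(a)=x(a)$ and $\|\tilde x-x\|_\infty\le\delta$.*

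*Proof.* The function

$$\omega(t)=\min\Big\{\delta,\ \min_{s\in[t,b]}\operatorname{dist}(x(s),\mathbb R^n\setminus K)\Big\}$$

is nondecreasing, and positive on $(a,b]$. Put $\kappa=(1+E\|\lambda\|_1)^{-1}$ and choose $b=t_0>t_1>\cdots$ tending to $a$ with $2M(t_j-t_{j+1})\le\kappa\omega(t_{j+1})$. Aumann's theorem gives a measurable $u(t)\in F(t,x(t))$ having the same integral as $x'$ over every $[t_{j+1},t_j]$.

The arc $z(t)=x(a)+\int_a^tu$ agrees with $x$ at every $t_j$. Thus $|z-x|\le\kappa\omega$ and $\operatorname{dist}(z',F(t,z))\le\lambda\kappa\omega$. Since $\omega$ is nondecreasing, (2.2) provides an $F$-trajectory $\tilde x$ from $x(a)$ with $|\tilde x-z|\le E\|\lambda\|_1\kappa\omega$. Therefore $|\tilde x-x|\le\omega$, which gives both the estimate and feasibility. $\square$

*Proof of Theorem 3.1.* We show that each $(t^*,x^*)\in[0,1]\times(K\cap RB)$ has a neighborhood $U$ and constants $\sigma\in(0,1]$, $c_1\ge1$ with this property:

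$(*)$ If $y$ is a feasible $F$-trajectory on $[a,b]$, $(a,y(a))\in U$, $0<b-a\le\sigma$, $x_a\in K$ and $\delta:=|x_a-y(a)|\le\sigma$, then some feasible $F$-trajectory on $[a,b]$ starting at $x_a$ stays within $c_1\delta$ of $y$.

This suffices. By compactness, one pair $(\sigma,c_1)$ serves for all $(a,y(a))\in[0,1]\times(K\cap RB)$. Apply $(*)$ on at most $m=\lceil1/\sigma\rceil$ consecutive intervals, and take $C=c_1^m$, $\delta_0=\sigma/C$.

To prove $(*)$ we may suppose $\delta>0$. If $x^*\in\operatorname{Int}K$, then for small $U$ and $\sigma$ all trajectories on $[a,b]$ from $x_a$ are feasible. In this case it is enough to apply (2.2) to $z=y+x_a-y(a)$.

Let $x^*\in\partial K$. Take $\rho$ from Lemma 3.2, take $\eta\le\rho$ such that (2.1) holds for $h_{\rho/2}$, and set $c=13/\rho$. Choose $U$ and $\sigma$ so small that, in the situation of $(*)$,

$$cE\int_a^b\lambda\le1,\qquad(c+1+M)\sigma\le\eta,\qquad[a,b]\subset[t^*-\rho,t^*+\rho],$$

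and all $M$-Lipschitz arcs on $[a,b]$ starting in $B(y(a),\sigma)$ remain in $B(x^*,\eta)$. Let $x$ solve

$$x'(t)\in\operatorname*{argmin}_{w\in co\,F(t,x(t))}h_\rho(w-y'(t)),\qquad x(a)=x_a.$$

A solution exists because the right-hand side is bounded, has nonempty convex compact images, and is measurable in $t$ and upper semicontinuous in $x$. By Lemma 3.2,

$$h_{\rho/2}(x(t)-x_a)\le\int_a^th_\rho(x'(s))\,ds<0\qquad\text{for }t>a.$$

So $x((a,b])\subset\operatorname{Int}K$ by (2.1). Put $e=x-y$. The choice of $x'$ gives

$$h_\rho(e')\le2\operatorname{dist}(y',F(t,x))\le2\lambda|e|\quad\text{a.e.}$$

If $|e|<c\delta$ on $[a,b]$, we keep $x$. Otherwise let $\tau>a$ be the first time at which $|e|=c\delta$. Then

$$h_\rho(e(\tau))\le2\delta+2c\delta\int_a^b\lambda\le4\delta.$$

On $[\tau,b]$ replace $x$ by the $F$-trajectory that (2.2) associates with $z=y+e(\tau)$. On this interval we now have $|e(t)-e(\tau)|\le Ec\delta\int_a^b\lambda\le\delta$. Hence $|e(t)|\le(c+1)\delta\le\eta$ and

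$$h_{\rho/2}(e(t))\le h_\rho(e(\tau))-\tfrac\rho2c\delta+2\delta\le6\delta-\tfrac{13}2\delta<0.$$

Since $y(t)\in K$, (2.1) yields $x(t)=y(t)+e(t)\in\operatorname{Int}K$.

In both cases $x$ is a $co\,F$-trajectory with $x((a,b])\subset\operatorname{Int}K$ and $\|x-y\|_\infty\le(c+1)\delta$. Lemma 3.3 gives $(*)$ with $c_1=c+2$. $\square$

## 4. The adjoint state and the value function

Let $\bar x$ be a minimizer of (1.1). We make the reduction (3.1) with $r_0=\|\bar x\|_\infty+2$. It changes neither $V$ nor, for a.e. $t$, the function $H$ near the graph of $\bar x$.

**Theorem 4.1.** *Assume (A), $(IP_{rel})$ and that $g$ is locally Lipschitz. For some $r\in(0,1]$ and $L>0$, the function $V$ is finite and $L$-Lipschitz on*

$$T=\{(t,x)\in[0,1]\times K\mid|x-\bar x(t)|\le r\}.$$

*Proof.* Let $r=\delta_0$ and $C$ be given by Theorem 3.1, and let $k_g$ be a Lipschitz constant of $g$ on $RB$. Then

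$$V(t,x_2)\le V(t,x_1)+k_gC|x_1-x_2|\qquad\text{if }x_1,x_2\in K\cap r_0B,\ |x_1-x_2|\le r.$$

Taking $x_1=\bar x(t)$ and recalling that $g$ is bounded on $RB$, we see that $V$ is bounded on $T$.

Let $(s,x_1),(t,x_2)\in T$ with $s\le t$ and $d:=M(t-s)+|x_1-x_2|\le r$. Every $y\in S^K_{[s,1]}(x_1)$ has $|y(t)-x_2|\le d$, so $|V(t,y(t))-V(t,x_2)|\le k_gCd$. By dynamic programming, the infimum of $V(t,y(t))$ over these $y$ is $V(s,x_1)$. Thus $|V(s,x_1)-V(t,x_2)|\le k_gCd$. Pairs with $d>r$ are covered by the boundedness of $V$. $\square$

The subgradients used in [4, 11] are

$$\partial^{int}V(t,x)=\overline{co}\operatorname*{Limsup}_{\substack{(s,y)\to(t,x)\\ y\in\operatorname{Int}K}}\partial_-V(s,y),\qquad\partial_x^{int}V(t,x)=\overline{co}\operatorname*{Limsup}_{\substack{(s,y)\to(t,x)\\ y\in\operatorname{Int}K}}(\partial_-)_xV(s,y),$$

where $(\partial_-)_xV(s,y)$ is the subdifferential of $V(s,\cdot)$ at $y$. Let $\widehat V$ equal $-V(0,\cdot)$ on $K$ and $+\infty$ elsewhere.

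**Theorem 4.2** (Frankowska and Mazzola). *Assume (A), $(IP_{rel})$ and that $g$ is locally Lipschitz, and let $\bar x$ be a minimizer of (1.1). There are a finite nonnegative Borel measure $\mu$ on $[0,1]$, a Borel function $\nu$ with $\nu(t)\in N_K(\bar x(t))\cap B$ $\mu$-a.e., and an absolutely continuous $p$ such that*

$$q(t)=p(t)+\psi(t),\qquad\psi(t)=\int_{[0,t]}\nu\,d\mu,$$

*has the following properties:*

*(i) $(-p'(t),\bar x'(t))\in\partial H(t;\bar x(t),q(t))$ a.e.;*

*(ii) $\langle q(t),\bar x'(t)\rangle=H(t,\bar x(t),q(t))$ a.e.;*

*(iii) $-q(1)\in\partial^*g(\bar x(1))$ and $p(0)\in\partial^*\widehat V(x_0)$;*

*(iv) $\big(H(t,\bar x(t),q(t)),-q(t)\big)\in\partial^{int}V(t,\bar x(t))$ a.e.;*

*(v) for every $t\in(0,1)$ the segment $[-q(t-),-q(t)]$ lies in $\partial_x^{int}V(t,\bar x(t))$, and*

$$-q(0+)\in\partial^{int}_xV(0,x_0),\qquad-q(1-)\in\partial_x^{int}V(1,\bar x(1)).$$

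The proof needs three lemmas. Consider the open set

$$\Omega=\{(t,x)\in(0,1)\times\operatorname{Int}K\mid|x-\bar x(t)|<r\}.$$

Let $\Gamma$ be the closure of the set of pairs $(\xi,\nabla V(\xi))$, where $\xi=(t,x)\in\Omega$ is a point of differentiability of $V$. It is compact. For $\xi\in\mathbb R^{1+n}$ define the possibly empty convex compact set

$$D(\xi)=co\,\{\zeta\mid(\xi,\zeta)\in\Gamma\}.$$

Directly from the definitions,

$$\zeta=(\zeta_t,\zeta_x)\in D(\xi)\quad\Longrightarrow\quad|\zeta|\le L,\quad\zeta\in\partial^{int}V(\xi),\quad\zeta_x\in\partial_x^{int}V(\xi). \tag{4.1}$$

**Lemma 4.3.** *There is a $C^1$ function $\varphi(\xi;\zeta)\ge0$ on $\mathbb R^{1+n}\times\mathbb R^{1+n}$, convex in $\zeta$, such that*

$$\varphi(\xi;\zeta)=0\iff\zeta\in D(\xi),\qquad|\nabla_\zeta\varphi|\le1,\qquad\varphi+|\nabla_\xi\varphi|\le1+|\zeta|.$$

*Proof.* Let $\zeta_0\notin D(\xi_0)$. Choose an affine function $\ell$ that is positive at $\zeta_0$ and negative on $D(\xi_0)$. As $\Gamma$ is compact, $\ell$ is negative on $D(\xi)$ for all $\xi$ in a ball around $\xi_0$. Let $\chi\ge0$ be smooth, supported in this ball and positive at $\xi_0$. The function

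$$\chi(\xi)\Big(\sqrt{1+\max\{\ell(\zeta),0\}^2}-1\Big)$$

is nonnegative, $C^1$ and convex in $\zeta$. It vanishes on the graph of $D$ and is positive at $(\xi_0,\zeta_0)$.

By Lindelöf's theorem there are countably many such functions $\varphi_j$, $j\ge1$, whose sets of positivity cover the complement of the graph of $D$. Multiply them by positive constants so that $|\nabla_\zeta\varphi_j|\le2^{-j}$ and $\varphi_j+|\nabla_\xi\varphi_j|\le2^{-j}(1+|\zeta|)$. Then $\varphi=\sum_j\varphi_j$ is as required. $\square$

Define the penalized Hamiltonian and an associated Lagrangian by

$$\widetilde H(t,x,p)=H(t,x,p)+\varphi\big(t,x;H(t,x,p),-p\big),$$

$$\Lambda(t,x,v)=\max_{|p|\le L+1}\big(\langle p,v\rangle-\widetilde H(t,x,p)\big).$$

This construction is a dual form of Vinter's perturbation [16], which is also used in [4, 11]. Suppose one allows the velocities $(1+\alpha)F+\beta$ with $|(\alpha,\beta)|\le\varepsilon\le1$, at the price $\max_{\zeta\in Z}\langle\zeta,(\alpha,-\beta)\rangle$ for a convex compact $Z$. The Hamiltonian then becomes $H+\varepsilon\operatorname{dist}((H,-p),Z)$. Replacing this distance by the smooth, state dependent function $\varphi$ is what removes the passage to the limit. The device of freeing the initial state at the price $-V(0,x(0))$ is also borrowed from [7, 16].

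The function $(a,p)\mapsto a+\varphi(t,x;a,-p)$ is convex, and it is nondecreasing in $a$ because $|\nabla_\zeta\varphi|\le1$. Hence $\widetilde H(t,x,\cdot)$ is convex. It is also Lipschitz with constant $M_1=2M+1$. Therefore

$$\max_{|v|\le M_1}\big(\langle p,v\rangle-\Lambda(t,x,v)\big)=\widetilde H(t,x,p)\qquad\text{for }|p|\le L+1. \tag{4.2}$$

Indeed, "$\le$" follows from the definition of $\Lambda$, and equality holds when $v$ is a subgradient of $\widetilde H(t,x,\cdot)$ at $p$.

By (3.1) and Lemma 4.3, $\Lambda$ is measurable in $t$, $k(t)$-Lipschitz in $x$ for some $k\in L^1$, and convex and $(L+1)$-Lipschitz in $v$. For $|v|\le M_1$ we have $|\Lambda|\le M_2$ with a constant $M_2$. Finally, $\widetilde H(t,\bar x(t),p)\ge H(t,\bar x(t),p)\ge\langle p,\bar x'(t)\rangle$ gives

$$\Lambda(t,\bar x(t),\bar x'(t))\le0\quad\text{a.e.} \tag{4.3}$$

**Lemma 4.4.** *At almost every $(t,x)\in\Omega$ the function $V$ is differentiable and*

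$$V_t(t,x)+\langle V_x(t,x),v\rangle+\Lambda(t,x,v)\ge0\qquad\forall v\in\mathbb R^n.$$

*Proof.* Fix $x$ and measurable selections $v_j(t)\in F(t,x)$, $j\ge1$, that are dense in $F(t,x)$ for every $t$. Let $t$ be a Lebesgue point of all $v_j$ such that $(t,x)\in\Omega$ and $V$ is differentiable at $(t,x)$. Applying (2.2) to $z(s)=x+\int_t^sv_j$, we get an $F$-trajectory $y$ with

$$|y(s)-z(s)|\le EM(s-t)\int_t^s\lambda=o(s-t).$$

Its right derivative at $t$ is thus $v_j(t)$. It stays in $K$ for a short time, so $V(s,y(s))\ge V(t,x)$ for $s>t$ close to $t$. Hence $V_t+\langle V_x,v_j(t)\rangle\ge0$ for all $j$, that is,

$$V_t\ge H(t,x,-V_x).$$

By the theorems of Rademacher and Fubini this holds a.e. in $\Omega$. At such points $\nabla V\in D(t,x)$, and monotonicity in $a$ gives

$$\widetilde H(t,x,-V_x)\le V_t+\varphi(t,x;V_t,V_x)=V_t .$$

It remains to take $p=-V_x$ in the definition of $\Lambda$. $\square$

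Passing from an almost everywhere inequality to an inequality along every arc is familiar in the theory of Hamilton–Jacobi equations; see for instance [9]. Here one translation avoids both the exceptional set and $\partial K$.

**Lemma 4.5.** *Every Lipschitz arc $x:[0,1]\to K$ with $\|x-\bar x\|_\infty<r$ satisfies*

$$g(x(1))-V(0,x(0))+\int_0^1\Lambda(t,x(t),x'(t))\,dt\ge0.$$

*Proof.* Fix $t_0\in[0,1]$. There are an interval $I\ni t_0$, relatively open in $[0,1]$, and an open set $W\subset\mathbb R^n$ with $0\in\overline W$, such that

$$x(t)+u\in\operatorname{Int}K,\qquad|x(t)+u-\bar x(t)|<r\qquad\forall t\in I,\ u\in W.$$

This is clear if $x(t_0)\in\operatorname{Int}K$. Otherwise set $x^*=x(t_0)$. By Lemma 3.2 some cone $\{h_\rho<0\}$ with $\rho>0$ is nonempty, and by (2.1) we may take its intersection with a small open ball around $0$.

The map $(t,u)\mapsto(t,x(t)+u)$ preserves Lebesgue measure. So for a.e. $u\in W$, the conclusion of Lemma 4.4 holds at $(t,x(t)+u)$ for a.e. $t\in I$. For these $u$ the chain rule shows that the absolutely continuous function

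$$t\mapsto V(t,x(t)+u)+\int_0^t\Lambda(s,x(s)+u,x'(s))\,ds$$

is nondecreasing on $I$. Letting $u\to0$ gives the same for $u=0$. As $t_0$ is arbitrary, the function with $u=0$ is nondecreasing on $[0,1]$. Since $V(1,\cdot)=g$ on $K$, the lemma follows. $\square$

*Proof of Theorem 4.2.*

*Step 1. The auxiliary problem.* For $(x,z)\in\mathbb R^n\times\mathbb R$ put

$$G(t,x,z)=\{(v,\ell)\mid|v|\le M_1,\ \Lambda(t,x,v)\le\ell\le M_2\},\qquad f(x,z)=g(x)+z,$$

$$\mathcal C=\{(x,z)\mid(0,x)\in T,\ z\ge-V(0,x)\},\qquad\mathcal K=K\times\mathbb R .$$

By the properties of $\Lambda$, these data satisfy the assumptions of Theorem 2.1. By (4.3), $\bar X=(\bar x,-V(0,x_0))$ is a $G$-trajectory. Its cost is $0$ because $\bar x$ is optimal. By Lemma 4.5 it is therefore a local minimizer.

Apply Theorem 2.1. The density has the form $\mathcal N=(\nu,0)$, with

$$\nu(t)\in co\,N_K^1(\bar x(t))\subset N_K(\bar x(t))\cap B\qquad\mu\text{-a.e.}$$

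As $\mathcal H$ is independent of $z$, the last component of $P$ is constant, and the condition at $t=1$ identifies it as $-\lambda_0$. Write $P=(p,-\lambda_0)$ and $Q=(q,-\lambda_0)$, where $q=p+\psi$. Then

$$(-p',0,\bar x',0)\in\partial\mathcal H(t;\bar X,q,-\lambda_0)\quad\text{a.e.}, \tag{4.4}$$

$$\langle q,\bar x'\rangle=\max_{|v|\le M_1}\big(\langle q,v\rangle-\lambda_0\Lambda(t,\bar x,v)\big)\quad\text{a.e.}, \tag{4.5}$$

$$(p(0),-\lambda_0)\in N^*_{\mathcal C}(\bar X(0)),\qquad-q(1)\in\lambda_0\partial^*g(\bar x(1)). \tag{4.6}$$

*Step 2. Normality.* We use the familiar fact that interior velocities favor normality; compare [13, proof of Proposition 4.1]. Suppose $\lambda_0=0$. Then (4.5) gives $M_1|q|\le M|q|$, so $q=0$ a.e. By right continuity and (4.6), $q=0$ on $[0,1]$. Since $\mathcal H(t,\cdot,Q)$ is $k(t)|Q|$-Lipschitz for every $Q$, (4.4) gives $p'=0$. Hence $\psi$ is constant, and the measure $\nu\,d\mu$ is concentrated at $0$.

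The cones $C_K(\bar x(t))$ have nonempty interior, so $0\notin co\,N^1_K(\bar x(t))$. Thus $\mu$ is also concentrated at $0$, and $p\equiv-\mu(\{0\})\nu(0)$. The multipliers are not all zero, so $\mu(\{0\})>0$ and $x_0\in\partial K$. Taking $u\in\operatorname{Int}C_K(x_0)$, we obtain $\langle p(0),u\rangle>0$.

On the other hand, (2.1) and Theorem 4.1 give $(x,z)+s(u,L|u|)\in\mathcal C$ for all $(x,z)\in\mathcal C$ near $\bar X(0)$ and all small $s>0$. So $(u,L|u|)$ is a Clarke tangent to $\mathcal C$ at $\bar X(0)$, and (4.6) yields $\langle p(0),u\rangle\le0$, a contradiction.

We may therefore rescale so that $\lambda_0=1$. As $\mathcal C$ coincides with the epigraph of $\widehat V$ near $\bar X(0)$, (4.6) gives (iii).

*Step 3. The maximum condition and the full relation.* By (4.3), the maximum in (4.5) is attained at $\bar x'(t)$, which is interior to $M_1B$. Since $\Lambda$ is $(L+1)$-Lipschitz in $v$, this forces $|q(t)|\le L+1$. Now (4.2) and (4.5) give, for a.e. $t$,

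$$H(t,\bar x,q)\ \ge\ \langle q,\bar x'\rangle\ =\ H(t,\bar x,q)+\varphi\big(t,\bar x;H(t,\bar x,q),-q\big).$$

As $\varphi\ge0$, equality holds and the last term vanishes. This proves (ii) and

$$\big(H(t,\bar x(t),q(t)),-q(t)\big)\in D(t,\bar x(t))\quad\text{a.e.} \tag{4.7}$$

By (4.1) we get (iv), and also $|q|\le L$ a.e.

*Step 4. The Hamiltonian inclusion.* Fix $t$ at which (4.4) and (4.7) hold. For $(x,\pi,s)$ near $(\bar x(t),q(t),1)$ we have $|\pi/s|\le L+1$, so (4.2) gives

$$\mathcal H(t,x,z,\pi,-s)=s\widetilde H(t,x,\pi/s)=H(t,x,\pi)+s\,\varphi\Big(t,x;\frac{H(t,x,\pi)}s,-\frac\pi s\Big).$$

The last term is the composition of a locally Lipschitz map with the nonnegative $C^1$ function $(x,a,\pi,s)\mapsto s\varphi(t,x;a/s,-\pi/s)$. By (4.7) this function vanishes at the point in question, and hence so does its gradient. The generalized gradient of the last term is therefore $\{0\}$. By the sum rule, (4.4) implies (i).

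*Step 5. The partial relation.* The graph of $D$ is bounded and is the zero set of $\varphi$, so it is compact. Hence

$$\Sigma=\{(t,\zeta_x)\mid t\in[0,1],\ (\zeta_t,\zeta_x)\in D(t,\bar x(t))\text{ for some }\zeta_t\}$$

is compact. Its section at time $t$ is convex and, by (4.1), contained in $\partial_x^{int}V(t,\bar x(t))$.

By (4.7), $(t,-q(t))\in\Sigma$ a.e. The function $q$ has bounded variation, so $(t,-q(t-))\in\Sigma$ for all $t\in(0,1]$ and $(t,-q(t+))\in\Sigma$ for all $t\in[0,1)$. Since $q(t+)=q(t)$ on $(0,1)$, convexity of the sections gives (v). $\square$

**Remark 4.6.** After Theorem 4.1, the inward pointing condition was used only to know that $\operatorname{Int}C_K(x)\ne\emptyset$ for $(t,x)\in T$. So $(IP_{rel})$ may be replaced in Theorem 4.2 by this property together with the finiteness and Lipschitz continuity of $V$ on $T$, for some $r>0$.

## References

[1] Aubin, J.-P., Frankowska, H.: *Set-Valued Analysis*. Birkhäuser, Boston (1990)

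[2] Bettiol, P., Frankowska, H., Vinter, R.B.: $L^\infty$ estimates on trajectories confined to a closed subset. *J. Differ. Equ.* **252**, 1912–1933 (2012)

[3] Bettiol, P., Frankowska, H., Vinter, R.B.: Improved sensitivity relations in state constrained optimal control. *Appl. Math. Optim.* **71**, 353–377 (2015)

[4] Bettiol, P., Vinter, R.B.: Sensitivity interpretations of the co-state variable for optimal control problems with state constraints. *SIAM J. Control Optim.* **48**, 3297–3317 (2010)

[5] Cernea, A., Frankowska, H.: A connection between the maximum principle and dynamic programming for constrained control problems. *SIAM J. Control Optim.* **44**, 673–703 (2006)

[6] Clarke, F.H.: *Optimization and Nonsmooth Analysis*. Wiley, New York (1983)

[7] Clarke, F.H., Vinter, R.B.: The relationship between the maximum principle and dynamic programming. *SIAM J. Control Optim.* **25**, 1291–1311 (1987)

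[8] Deimling, K.: *Multivalued Differential Equations*. De Gruyter, Berlin (1992)

[9] Fathi, A., Siconolfi, A.: Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation. *Invent. Math.* **155**, 363–388 (2004)

[10] Frankowska, H., Mazzola, M.: Discontinuous solutions of Hamilton–Jacobi–Bellman equation under state constraints. *Calc. Var. Partial Differ. Equ.* **46**, 725–747 (2013)

[11] Frankowska, H., Mazzola, M.: On relations of the adjoint state to the value function for optimal control problems with state constraints. *Nonlinear Differ. Equ. Appl.* **20**, 361–383 (2013)

[12] Frankowska, H., Rampazzo, F.: Filippov's and Filippov–Ważewski's theorems on closed domains. *J. Differ. Equ.* **161**, 449–478 (2000)

[13] Palladino, M., Vinter, R.B.: Regularity of the Hamiltonian along optimal trajectories. arXiv:1912.11863

[14] Rockafellar, R.T.: Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$. *Nonlinear Anal.* **3**, 145–154 (1979)

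[15] Soner, H.M.: Optimal control with state-space constraints. *SIAM J. Control Optim.* **24**, 552–561 (1986)

[16] Vinter, R.B.: New results on the relationship between dynamic programming and the maximum principle. *Math. Control Signals Syst.* **1**, 97–105 (1988)

[17] Vinter, R.B.: *Optimal Control*. Birkhäuser, Boston (2000)
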